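\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand\UU{{\mathbb U}}
\newcommand\RR{{\mathbb R}}
\newcommand\DD{{\mathbb D}}
\newcommand\LL{{\mathbb L}}
\newcommand\1{\mathbf{1}}
\newcommand\Pb{\mathbf{P}}
\newcommand\Ex{\mathbf{E}}
\newcommand\dd{\,{\rm d}}
\newcommand\ii{{\rm i}}
\newcommand\prf{\noindent{\bf Proof.} }

\begin{document}
\title{Poisson Versus Self-correcting:\\ Uniform Expansions of the Power Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the score function, likelihood ratio and Wald tests of a Poisson
process of known intensity against a self-correcting alternative. Dachian and
Kutoyants found the limits of their powers at each fixed contiguous
alternative as the observation time $T$ grows. We obtain asymptotic
expansions which hold uniformly in the alternative, from the null hypothesis
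up to fixed alternatives. For the likelihood ratio and Wald tests the
expansion can be carried to any order and contains only integer powers of
$1/T$. The rate $1/T$ cannot be improved. For the score function test the
exact rate is $T^{-1/2}$, and we find the oscillating term responsible for it.
\end{abstract}

\section{Introduction}

A self-correcting, or stress-release, point process speeds up when the number
of events falls behind a prescribed schedule and slows down when it runs
ahead. Such processes go back to Isham and Westcott \cite{IW}. In the version
studied here the counting process $X$ has intensity
\begin{equation}
\label{model}
S_*\,\psi\bigl(\vartheta\,(S_*t-X_{t-})\bigr),\qquad 0\le t\le T,
\end{equation}
where $S_*>0$ and $\psi$ are known, $\psi(0)=1$ and $\dot\psi(0)>0$. The value
$\vartheta=0$ gives a Poisson process, and it is tested against
$\vartheta>0$.

\bigskip\noindent
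{\bf Example 1.} The choice $\psi(x)=e^x$ is the one used for earthquake
sequences \cite{OV}. It meets all the requirements on $\psi$ made below.

\bigskip

The contiguous alternatives are $\vartheta=u/(\gamma T)$, where
$\gamma=S_*\dot\psi(0)$. The limit experiment is not a Gaussian shift. As for
a nearly unstable autoregression \cite{CW}, it consists in observing the
Ornstein-Uhlenbeck process
\begin{equation}
\label{OU}
{\rm d}U_s=-u\,U_s\dd s+{\rm d}W_s,\qquad U_0=0,\quad 0\le s\le1 .
\end{equation}
Local powers in Example 1 were investigated by Ogata and Vere-Jones \cite{OV}
and Luschgy \cite{L1}, \cite{L2}. For general $\psi$, Dachian and Kutoyants
\cite[Theorems 1--3]{DK} proved that for each fixed $u$ the powers of the
score function, likelihood ratio and Wald tests converge to those of the
corresponding tests for \eqref{OU}. They maximize the likelihood over the
range $u<\sqrt{S_*T}/\ln T$, which in terms of $\vartheta$ shrinks to the null
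hypothesis. These are the strongest results on the three tests that we know
of, and they give no rate of convergence.

We strengthen each of the three theorems. For the likelihood ratio and Wald
tests with smooth $\psi$, we show that the power has the expansion
$$
\beta(u)+\frac{\beta_1(u)}{S_*T}+\frac{\beta_2(u)}{(S_*T)^2}+\cdots
$$
to any order (Theorems \ref{T2} and \ref{T3}). There are no half-integer
powers, although the Poisson law is skew. There are no oscillating terms,
although $X_T$ is a lattice variable. The score function test does have an
oscillating term of order $T^{-1/2}$, which we compute (Theorem \ref{T1}).
Both rates are sharp (Theorem \ref{T4}). All the remainders are uniform over
the whole parameter set. This set may be that of \cite{DK} or, under a global
condition on $\psi$, any fixed interval $0\le\vartheta\le\bar\vartheta$.
Uniform convergence without a rate needs only one derivative of $\psi$
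(Remark 1).

For inhomogeneous Poisson processes, Edgeworth expansions were developed by
Kutoyants \cite{K} and applied to power functions by Fazli \cite{F}. There the
model is locally asymptotically normal and the statistics are linear in the
observations. Expansions for autoregressions with a unit root were considered
by Phillips \cite{P}. Our main probabilistic tool, Lemma \ref{L3}, is related
to the expansions of G\"otze \cite{G} and of Bentkus, G\"otze and Zitikis
\cite{BGZ} for functionals of sums of independent random elements, and to the
work of Hough \cite{H} and Namba \cite{N} on random walks on nilpotent groups.
We prove it directly, since we need a total variation bound for a vector with
one lattice coordinate.

Several devices are borrowed. The lattice correction is of Esseen's type
\cite{E}. Signed roots and the cancellation of odd terms are familiar from the
theory of Bartlett corrections \cite{BG}. Obtaining smoothness by moving the
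jump times is an idea of Carlen and Pardoux \cite{CP}. Distant parameter
values are excluded by a Hellinger estimate, in the manner of Ibragimov and
Khasminskii \cite{IK}.

\section{Score Function Test}

Put $n=S_*T$ and $\vartheta=u/(\gamma T)$ in \eqref{model}, with
$u\in\UU_T=[0,K_T]$. The hypotheses are
\begin{align*}
\mathscr H_0&:\qquad u=0,\\
\mathscr H_1&:\qquad u\in\UU_T,\quad u>0,
\end{align*}
and the power of a test $\phi_T$ is $\beta_T(u,\phi_T)=\Ex_u\phi_T$. We use
two conditions.

\bigskip
{\bf Condition ${\cal A}_k$.} {\sl The function $\psi$ is positive and
continuous on $\RR$, bounded on $(-\infty,0]$, and $k$ times continuously
differentiable near $0$, with $\psi(0)=1$ and $\dot\psi(0)>0$.}

\bigskip
{\bf Condition ${\cal B}$.} {\sl For some $\delta>0$ and all large $T$ we have
$T^\delta\le K_T\le T^{1/\delta}$, and one of the following holds:
\begin{itemize}
\item[(i)] $K_T\le\sqrt n/\ln T$;
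\item[(ii)] $\ln\psi$ is Lipschitz on $\RR$, and
$\sup_{x\le-r}\psi(x)<1<\inf_{x\ge r}\psi(x)$ for every $r>0$.
\end{itemize}}

Boundedness on the negative half-line rules out explosion. Case (i) contains
the parameter range of \cite{DK}. Case (ii) allows
$K_T=\gamma\bar\vartheta T$, that is, a fixed range of $\vartheta$.

Fix a level $\varepsilon\in(0,1)$ and define $z$ by
$\Pb\{|W_1|<z\}=\varepsilon$. The score function test of \cite{DK} is
$$
\phi^*_T=\1\Bigl\{\Delta_T>\frac{1-z^2}2\Bigr\},\qquad
\Delta_T=\frac{X_T-(X_T-n)^2}{2n}.
$$
Let $\varphi_u$ be the density of $U_1$. It is centered Gaussian with inverse
variance $2u/(1-e^{-2u})\in[1+u,1+2u]$. Put
$$
\beta^*(u)=\int_{-z}^z\varphi_u(y)\dd y,\qquad
N_T=\#\Bigl\{j\in\mathbb Z:\ \bigl(j-n-\tfrac12\bigr)^2<z^2n+\tfrac14\Bigr\}.
$$
The test rejects exactly when $X_T$ is one of these $N_T$ integers.

\begin{theorem}
\label{T1}
Under Conditions ${\cal A}_4$ and ${\cal B}$, uniformly in $u\in\UU_T$,
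\begin{equation}
\label{score}
\beta_T(u,\phi_T^*)=\beta^*(u)+\frac{N_T-2z\sqrt n}{\sqrt n}\,\varphi_u(z)
+O\bigl(T^{-1}\bigr).
\end{equation}
\end{theorem}

\prf The three lemmas of this proof serve all the tests, so we establish them
under ${\cal A}_k$ with any $k\ge2$. Throughout, $T$ is large and $C,c$ denote
positive constants independent of $T$ and $u$. Put
$$
h=n^{-1/2},\qquad f(x)=\ln\psi\bigl(x/\dot\psi(0)\bigr),\qquad
Y_s=h\,(ns-X_{sT}),\quad 0\le s\le1,
$$
and $\|Y\|=\sup_s|Y_s|$. Then $f(0)=0$ and $f'(0)=1$. The process $Y$ rises
with slope $1/h$ and jumps by $-h$ at rate $h^{-2}e^{f(uhY_{s-})}$. If $y_j$,
$1\le j\le X_T$, are its left limits at the jump times, the log-likelihood
ratio is (see \cite{LS})
\begin{equation}
\label{ll}
l(u)=\sum_jf(uhy_j)-h^{-2}\int_0^1\bigl(e^{f(uhY_s)}-1\bigr)\dd s .
\end{equation}
In case (ii),
\begin{equation}
\label{glob}
|f(x)-f(x')|\le C|x-x'|,\qquad {\rm sgn}(x)f(x)\ge c\min(|x|,1).
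\end{equation}

\begin{lemma}
\label{L1}
Suppose \eqref{glob} holds. Then for all $u\ge0$,
$$
\Pb_u\{\|Y\|\ge x\}\le Ce^{-x^2/8},\qquad 0\le x\le4/h .
$$
Moreover, for each fixed $x>0$ we have
$\Pb_u\{|Y_1|\ge x\}\le Ce^{-c\min(u,1/h)}$, with constants depending on $x$.
\end{lemma}

\prf Let $g(y)=\cosh\bigl(a(y+h/2)\bigr)$ with $0<a\le1/h$. The generator of
$Y$ applied to $g$ equals
\begin{align*}
&\frac{g(y-h)-g(y)+hg'(y)}{h^2}
-\frac{2}{h^2}\bigl(e^{f(uhy)}-1\bigr)\sinh(ay)\sinh\frac{ah}2\\
&\qquad\le 2a^2g(y)-c\,a\min(u|y|,1/h)\,|\sinh ay| .
\end{align*}
So $e^{-2a^2s}g(Y_s)$ is a positive supermartingale. The maximal inequality
with $a=x/4$ gives the first bound.

For the second take $a=c_1\min(u,1/h)$ with $c_1$ small. We may assume
$ax\ge2$, since otherwise the bound is trivial. For $|y|\ge x/2$ we have
$|\sinh ay|\ge g(y)/4$, and the expression above is negative. For $|y|<x/2$ it
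is at most $Ca^2e^{ax/2}$. Hence $\Ex_ug(Y_1)\le C(1+a^2)e^{ax/2}$, and
Markov's inequality proves the lemma.

\bigskip

Case (i) now reduces to case (ii). Keep $f$ on a small interval $[-r,r]$ and
continue it by constants, so that \eqref{glob} holds. On the event
$\{\|Y\|\le r\ln T\}$ this does not change $l(u)$ for any $u\in\UU_T$. Hence
on this event it changes neither the measures $\Pb_u$ nor the tests considered
in this paper. The complement therefore has the same probability in both
models, and by Lemma \ref{L1} this probability is uniformly $O(h^\infty)$,
that is, $O(h^N)$ for every $N$. {\sl From now on we assume \eqref{glob}.}

For a path $Y$ put
$$
V=V(Y)=\Bigl(Y_1,\int_0^1Y_s\dd s,\ldots,\int_0^1Y_s^k\dd s\Bigr).
$$
For $v=(y,x)=(y,x_1,\ldots,x_k)\in\RR^{k+1}$ define
$$
\Delta(v)=\frac{1-y^2}2,\qquad J(v)=x_2,\qquad
Z(u,v)=\exp\Bigl\{u\Delta(v)-\frac{u^2}2J(v)\Bigr\}.
$$
By Girsanov's theorem, $Z(u,V(W))$ is the density of the law of $U$ with
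respect to Wiener measure. Let $\sigma v=(-y,-x_1,x_2,\ldots,(-1)^kx_k)$. We
say that $g$ has {\sl parity} $j$ if $g\circ\sigma=(-1)^jg$.

Put $R=h^{-\eta}$, where $\eta\in(0,\delta)$ is fixed and as small as we
please. The symbol $O^*(h^a)$ denotes a quantity bounded by $Ch^aR^q$,
uniformly in all the variables concerned, with $q$ independent of $\eta$.

\begin{lemma}
\label{L2}
We always have $l(u)\le Cu\,h^2X_T$ for $u\ge0$. There is a polynomial
$P(u,h,v)$ with
$$
P(0,h,v)=0,\qquad P(u,0,v)=\ln Z(u,v),\qquad P(u,-h,\sigma v)=P(u,h,v),
$$
such that for $\|Y\|\le R$ and $0\le u\le R^2$,
\begin{equation}
\label{lP}
|l(u)-P(u,h,V)|+|l'(u)-\partial_uP(u,h,V)|=O^*(h^{k-1}).
\end{equation}
\end{lemma}

\prf Let $g$ be continuous and $\bar g(y)=\int_0^1g(y-h\tau)\dd\tau$.
Following a primitive of $g$ along the path of $Y$ gives
\begin{equation}
\label{occ}
\int_0^1g(Y_s)\dd s=h\int_0^{Y_1}g(y)\dd y+h^2\sum_j\bar g(y_j).
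\end{equation}
Apply this to $g(y)=f(uhy)$ and put $H=e^f-1-f$. Then \eqref{ll} becomes
\begin{align}
l(u)={}&uh^2\sum_j\int_0^1(1-\tau)f'\bigl(uh(y_j-h\tau)\bigr)\dd\tau\nonumber\\
&-h^{-1}\int_0^{Y_1}f(uhy)\dd y-h^{-2}\int_0^1H(uhY_s)\dd s.
\label{id}
\end{align}
The last two terms are nonpositive, which proves the first assertion.

In \eqref{id} replace $f$ and $H$ by their Taylor polynomials of degrees $k-1$
and $k$ respectively. The remainders $r_f$ and $r_H$ satisfy
$r_f^{(i)}(x)=O(|x|^{k-i})$ for $i\le2$ and $r_H^{(i)}(x)=O(|x|^{k+1-i})$ for
$i\le1$. The latter follows from $H'=(e^f-1)f'$. Since $h^2X_T=1-hY_1\le2$,
both $l$ and $l'$ change by $O^*(h^{k-1})$.

The new expression is a polynomial in $u$, $h$, $V$ and the sums
$h^2\sum_jy_j^i$, $i\le k-2$. For $g(y)=y^i$, the identities \eqref{occ} form a
triangular system with unit diagonal, which expresses these sums as
polynomials in $(h,V)$. This defines $P$. The system and the new expression
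are invariant under a simultaneous change of sign of $h$, $Y$ and the $y_j$.
This gives the symmetry. At $h=0$ the three terms equal $u/2$, $-uy^2/2$ and
$-u^2x_2/2$. The lemma is proved.

\bigskip

Exponentiating, we obtain on the same set
\begin{equation}
\label{exp}
e^{l(u)}=Z(u,V)\Bigl(\sum_{i=0}^{k-2}h^iQ_i(u,V)+O^*(h^{k-1})\Bigr),
\end{equation}
where $Q_0=1$ and $Q_i$ is a polynomial of parity $i$ in $v$.

Next we expand the null distribution of $V$. Its first coordinate lies in
$\LL=h^{-1}+h\mathbb Z$. Let $\mu_h$ be $h$ times the product of counting
measure on $\LL$ and Lebesgue measure on $\RR^k$. Let ${\cal S}_+$ be the
space of Schwartz functions on $\RR^{k+1}$ which vanish for $x_2\le0$. By
Taylor's formula, such functions and their derivatives are $O(x_2^N)$ for
every $N$. By a {\sl polynomial functional} we mean a linear combination of
integrals of products $W_{s_1}\cdots W_{s_p}$ against finite measures on
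$[0,1]^p$, $p\ge0$.

\begin{lemma}
\label{L3}
There are $p_0,p_1,\ldots\in{\cal S}_+$ such that $p_0$ is the density of
$V(W)$, $p_j$ has parity $j$, and for every $m$,
\begin{equation}
\label{TV}
\sup_{B\ {\rm Borel}}\Bigl|\Pb_0\{V\in B\}-\sum_{j<m}h^j\int_Bp_j\dd\mu_h\Bigr|
=O(h^m).
\end{equation}
Moreover, for each $j$ there are finitely many polynomial functionals
$\Pi_{j,\alpha}$ such that
\begin{equation}
\label{str}
\int g\,p_j\dd v=\sum_\alpha\Ex\bigl[\Pi_{j,\alpha}(W)\,
(\partial^\alpha g)(V(W))\bigr]
\end{equation}
for every smooth $g$ whose derivatives of all orders grow at most polynomially
on $\{x_2\ge-1\}$.
\end{lemma}

\prf Let $\Phi_h(\xi)=\Ex_0e^{\ii\xi\cdot V}$, where $\xi=(\xi_0,\xi')$, and put
$q(y)=\sum_{i=1}^k\xi_iy^i$. Thus $\xi\cdot V=\xi_0Y_1+\int_0^1q(Y_s)\dd s$.

\medskip
{\sl Step 1: expansion of $\Phi_h$.} The process
$V_s=(Y_s,\int_0^sY,\ldots,\int_0^sY^k)$ is Markov, and its moments are
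bounded uniformly in $s,h\le1$. By Taylor's formula its generator $A_h$ has
the expansion $\sum_jh^jA^{(j)}$, where
$$
A^{(0)}=\frac12\partial_y^2+\sum_iy^i\partial_{x_i},\qquad
A^{(j)}=\frac{(-1)^j}{(j+2)!}\,\partial_y^{j+2},\quad j\ge1 .
$$
Let ${\cal T}_s$ be the semigroup of the same process built from $W$. Define
$$
g_0(s)={\cal T}_se^{\ii\xi\cdot v},\qquad
g_j(s)=\int_0^s{\cal T}_{s-r}\sum_{i=1}^jA^{(i)}g_{j-i}(r)\dd r .
$$
The process depends polynomially on its starting point. Hence every derivative
of $g_j$ in $(\xi,v)$ is bounded by a polynomial in $|\xi|,|v|$. For
$g=\sum_{j<m}h^jg_j$, the function $(\partial_s-A_h)g$ is then bounded by
$h^m$ times such a polynomial. Dynkin's formula for $g(1-s,V_s)$ gives
\begin{equation}
\label{cf}
\Phi_h(\xi)=\sum_{j<m}h^j\hat p_j(\xi)+O\bigl(h^m(1+|\xi|)^{C_m}\bigr),
\qquad \hat p_j(\xi)=g_j(1,0).
\end{equation}
Conjugation by $\sigma$ multiplies $A^{(j)}$ by $(-1)^j$, so $\hat p_j$ has
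parity $j$.

Unwinding the recursion, we see that $\hat p_j$ is a linear combination of
integrals over $0<s_1<\cdots<s_p<1$ of derivatives at $\theta=0$ of
$$
\Ex\exp\Bigl\{\ii\xi\cdot V\Bigl(W+\sum_i\theta_i\1_{[s_i,1]}\Bigr)\Bigr\}.
$$
Therefore, for some polynomial functionals $\Pi_{j,\alpha}$,
\begin{equation}
\label{cfs}
\hat p_j(\xi)=\sum_\alpha(\ii\xi)^\alpha\,
\Ex\bigl[\Pi_{j,\alpha}(W)e^{\ii\xi\cdot V(W)}\bigr].
\end{equation}

\medskip
{\sl Step 2: decay in $\xi'$.} We show that for each $N$ there is an event
$E$, not depending on $\xi$, such that
\begin{equation}
\label{d1}
\Pb_0(E^c)\le Ce^{-cn},\qquad
\bigl|\Ex_0\bigl[e^{\ii\xi\cdot V};E\bigr]\bigr|\le C(1+|\xi'|)^{-N}.
\end{equation}
Write $y_j=h(t_j-j+1)$, where $t_1<t_2<\cdots$ are the points of a unit rate
Poisson process on the half-line. Put $r=Nk$ and $\ell=\lfloor n/(4r)\rfloor$.
Divide the first $2r\ell$ spacings into $r$ consecutive blocks, each made of
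two halves of $\ell$ spacings. Let $\Sigma_i$ be the length of block $i$, and
write the length of its first half as $(\frac12+h\zeta_i)\Sigma_i$.

Let ${\cal G}$ be generated by the $\Sigma_i$, the ratio of each of these
spacings to the length of its half-block, and all later spacings. By the
beta-gamma calculus, the variables $\frac12+h\zeta_i$ are independent of each
other and of ${\cal G}$, with law ${\rm Beta}(\ell,\ell)$. The density
$\varrho$ of $\zeta_i$ is symmetric and unimodal, and
$\varrho(0)\le Ch\sqrt\ell\le C$.

Let $E\in{\cal G}$ be the event that, in each block, $\ell\le\Sigma_i\le3\ell$
and the first $\lceil\ell/2\rceil$ spacings occupy at least a quarter of the
first half. Chernoff's bound gives $\Pb_0(E^c)\le Ce^{-cn}$. On $E$ all blocks
end before time $n$, so $Y_1$ is determined by ${\cal G}$.

For a point $t_j$ of block $i$ we have
$$
y_j=a_j+w_j\zeta_i,\qquad w_j=h^2\Sigma_i\rho_j,
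$$
with ${\cal G}$-measurable $a_j$ and $\rho_j\in[0,1]$. Here $\rho_j$ is the
elapsed fraction of the first half, or the remaining fraction of the second
half. On $E$ all $w_j$ lie in $[0,1]$, and in each block at least $\ell/2$ of
them exceed some $c>0$. Since $a_j=\Ex_0(y_j|{\cal G})$, the inequalities of
Jensen and Doob show that all moments of $M=1+\max_j|a_j|$ are bounded in $T$.

By \eqref{occ}, on $E$ the phase $\xi\cdot V$ is a ${\cal G}$-measurable term
plus $\sum_i\pi_i(\zeta_i)$, where
$$
\pi_i(\zeta)=h^2\sum_{j\in{\rm block}\ i}\bar q(a_j+w_j\zeta).
$$
For a polynomial $\pi$, let $\|\pi\|$ be the largest modulus of a coefficient
other than the constant term. The map $q\mapsto\bar q$ is triangular with unit
diagonal and bounded entries, so $\|\bar q\|\ge c|\xi'|$. The map
$\bar q\mapsto\pi_i$ is also triangular. Its diagonal entries are
$h^2\sum_jw_j^p\ge c$, and all its entries are $O(M^k)$. Thus
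$\|\pi_i\|\ge c|\xi'|M^{-k^2}$.

We use van der Corput's estimate in the following form
\cite[Proposition 2.1]{SW}: for real polynomials of degree at most $k$,
$|\int_0^1e^{\ii\pi}|\le C_k\|\pi\|^{-1/k}$. By scaling,
$|\int_0^xe^{\ii\pi}|\le C(1+|x|)\|\pi\|^{-1/k}$ for all real $x$. As
$\int(1+|x|)|\varrho'(x)|\dd x=2\varrho(0)+1$, integration by parts gives
$|\int e^{\ii\pi}\varrho|\le C\|\pi\|^{-1/k}$. Multiplying over the $r$ blocks,
we get on $E$
$$
\bigl|\Ex_0\bigl(e^{\ii\xi\cdot V}\,\big|\,{\cal G}\bigr)\bigr|
\le CM^{Nk^2}|\xi'|^{-N},
$$
and \eqref{d1} follows.

\medskip
{\sl Step 3: decay in $\xi_0$.} We show that for each $N$,
\begin{equation}
\label{d2}
|\Phi_h(\xi)|\le C|\xi_0|^{-N}\qquad{\rm if}\quad1+|\xi'|^2\le|\xi_0|\le\pi/h.
\end{equation}
Put $\tau=1/|\xi_0|$ and replace $\exp\{\ii\int_{1-\tau}^1q(Y_s)\dd s\}$ by the
first $2N$ terms of the exponential series. The mean error is at most
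$C(\tau|\xi'|)^{2N}\le C|\xi_0|^{-N}$.

Each retained term is an integral over $1-\tau<s_1<\cdots<s_p<1$ of a
polynomial in $\xi'$, $Y_{1-\tau}$ and the increments of $Y$ over the $p+1$
resulting subintervals. These increments are independent of each other and of
the past. An increment $D$ over a time $\tau'$ has characteristic function
$e^{\tau'\Psi}$, where $\Psi(\xi_0)=h^{-2}(e^{-\ii h\xi_0}-1+\ii h\xi_0)$. In
our range ${\rm Re}\,\Psi\le-2\xi_0^2/\pi^2$, and $|\Psi^{(j)}|\le|\xi_0|$ for
$j\ge1$. Hence
$$
|\Ex_0D^je^{\ii\xi_0D}|\le C|\xi_0|^je^{-2\tau'\xi_0^2/\pi^2}.
$$
The lengths $\tau'$ add up to $\tau$. So each retained term contributes at
most $C|\xi_0|^Ce^{-2|\xi_0|/\pi^2}$, which proves \eqref{d2}.

\medskip
{\sl Step 4: the $\hat p_j$ are Schwartz functions.} By \eqref{d1} and
\eqref{d2}, for each $N$ we have
$|\Phi_h(\xi)|\le C(1+|\xi|)^{-N}+Ce^{-c/h^2}$ when $|\xi_0|\le\pi/h$. By
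\eqref{cf},
$$
|\hat p_j(\xi)|\le h^{-j}\Bigl(|\Phi_h(\xi)|+\sum_{i<j}|\hat p_i(\xi)|\Bigr)
+Ch(1+|\xi|)^{C_{j+1}}
$$
for all small $h$. Taking $h=|\xi|^{-A}$ with $A$ large, we see by induction
on $j$ that $\hat p_j$ decreases faster than any power. Its derivatives grow
at most polynomially. They therefore decrease rapidly too, by repeated use of
the inequality
$$
\|\nabla g\|_\infty\le C\bigl(\|g\|_\infty+
\|g\|_\infty^{1/2}\|\nabla^2g\|_\infty^{1/2}\bigr)
$$
on unit balls. Let $p_j$ be the inverse Fourier transform of $\hat p_j$.

\medskip
{\sl Step 5: inversion.} For large $N$, the measure $\Pb_0\{V\in\cdot\,,E\}$
has the $\mu_h$-density
$$
(2\pi)^{-k-1}\int_{|\xi_0|\le\pi/h}e^{-\ii\xi\cdot v}\,
\Ex_0\bigl[e^{\ii\xi\cdot V};E\bigr]\dd\xi .
$$
On $|\xi|\le h^{-a}$ use \eqref{cf} with $m+1$ terms, choosing $a>0$ so small
that the integrated error is $O(h^{m+1/2})$. Then choose $N$ so large that, by
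\eqref{d1} and \eqref{d2}, the rest of the integral is $O(h^{m+1})$. By Step 4
the density equals $\sum_{j\le m}h^jp_j+O(h^{m+1/2})$, uniformly in $v$.

The ball $|v|\le h^{-1/(2k+2)}$ has $\mu_h$-measure $O(h^{-1/2})$. Outside it,
both the law of $V$ and the measures $|p_j|\mu_h$ have mass $O(h^\infty)$.
This proves \eqref{TV}.

If $g$ is smooth with compact support in $\{x_2<0\}$, then $g(V)=0$. By
Poisson summation, $\int gp_j\dd\mu_h=\int gp_j\dd v+O(h^\infty)$. Thus
\eqref{TV} forces $\int gp_j\dd v=0$ for all $j$, and $p_j\in{\cal S}_+$.
Finally, \eqref{cfs} gives \eqref{str} for Schwartz functions $g$. The general
case follows by truncation, since neither side depends on the values of $g$ on
$\{x_2<0\}$. The lemma is proved.

\bigskip

We return to Theorem \ref{T1}, with $k=4$. The intervals of length $h$
centered at the $N_T$ rejected values of $Y_1$ form an interval $I_T$ of
length $hN_T$, with endpoints $\pm z+O(h)$. The test accepts when
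$Y_1\notin I_T$.

Choose $A$ large. For $u\ge A\ln(1/h)$, Lemma \ref{L1} gives
$1-\beta_T(u,\phi_T^*)=O(h^2)$. Also $1-\beta^*(u)$ and $\varphi_u(z)$ are
$O(h^2)$, so \eqref{score} holds.

Let $u\le A\ln(1/h)$ and $G=Z\,(1+hQ_1+h^2Q_2)$. By \eqref{exp},
$G(V)=e^{l(u)}(1+O^*(h^3))$ on $\{\|Y\|\le R\}$. By Lemma \ref{L1}, the
complement of this event has probability $O(h^\infty)$ under both $\Pb_0$ and
$\Pb_u$. Since $Z\le e^{u/2}\le h^{-A/2}$ for $x_2\ge0$, it follows that
$$
1-\beta_T(u,\phi_T^*)=\Ex_0[G(V);\,Y_1\notin I_T]+O^*(h^3).
$$
Apply \eqref{TV} with $m\ge A/2+3$ on $\{|v|\le R\}$. The remaining values of
$v$ contribute $O(h^\infty)$. We obtain
\begin{equation}
\label{sum}
1-\beta_T(u,\phi_T^*)=\sum_{i\le2,\;j<m}h^{i+j}\;
h\sum_{y\in\LL\setminus I_T}m_{ij}(u,y)+O^*(h^3),
\end{equation}
where $m_{ij}=\int ZQ_ip_j\dd x$. Here $m_{00}=\varphi_u$, while $m_{01}$ and
$m_{10}$ are odd in $y$.

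We need bounds for $m_{ij}$ that are uniform in $u$. Let $g$ be smooth with
compact support in $\RR$. By \eqref{str} and Girsanov's theorem,
$\int g\,m_{ij}\dd y$ is a finite sum of terms $\Ex[\Pi_a(u,U)g^{(a)}(U_1)]$.
Here the $\Pi_a$ are polynomial functionals with coefficients polynomial in
$u$. Write
\begin{equation}
\label{bridge}
U_s=U^\circ_s+e(s)\,U_1,\qquad e(s)=\frac{\sinh us}{\sinh u}\in[0,1],
\end{equation}
with $e(s)=s$ for $u=0$. The process $U^\circ$ is centered Gaussian,
independent of $U_1$, with variance at most 1. Thus $\Ex(\Pi_a|U_1=y)$ is a
polynomial in $y$ of bounded degree, with coefficients $O((1+u)^C)$.
Integration by parts shows that $m_{ij}$ is $\varphi_u$ times a polynomial of
the same kind. Consequently, on $|y|\ge z/2$ the function $m_{ij}$ and its
first two derivatives in $y$ are $O(e^{-y^2/4})$, uniformly in $u\ge0$.

By the midpoint rule, each Riemann sum in \eqref{sum} equals
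$\int_{\RR\setminus I_T}m_{ij}\dd y+O(h^2)$. For $i+j=1$ this is $O(h)$ by
oddness. Hence
$$
\beta_T(u,\phi_T^*)=\int_{I_T}\varphi_u\dd y+O(h^2)
=\beta^*(u)+(hN_T-2z)\varphi_u(z)+O(h^2).
$$
Theorem \ref{T1} is proved.

\bigskip

For $S_*=1$, $\varepsilon=0.05$ and $T=100$, the simulations of \cite{DK} gave
a size of $0.079$. Here $z\approx0.0627$ and $N_T=2$, and the first two terms
of \eqref{score} give $0.0797$. For $T=300$ and $T=1000$ they give $0.046$ and
$0.050$.

\section{The Likelihood Ratio Test and the Wald Test}

For $x_2>0$ put $\Lambda(v)=\Delta/\sqrt{2J}$ and $\Gamma(v)=\Delta/J$. From
now on let $\varepsilon<\Pb\{|W_1|<1\}\approx0.68$. Then the equations
$$
\Pb\{\Lambda(V(W))>b_\varepsilon\}=\varepsilon,\qquad
\Pb\{\Gamma(V(W))>c_\varepsilon\}=\varepsilon
$$
have positive solutions. The likelihood ratio test and its limit power are
$$
\bar\phi_T=\1\Bigl\{\max_{u\in\UU_T}l(u)>b_\varepsilon^2\Bigr\},\qquad
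\bar\beta(u)=\Pb\{\Lambda(V(U))>b_\varepsilon\}.
$$

\begin{theorem}
\label{T2}
Assume Conditions ${\cal A}_k$, $k\ge2$, and ${\cal B}$. There are bounded
functions $\bar\beta_j$ on $[0,\infty)$, independent of $T$ and $K_T$ and
decreasing faster than any power of $u$, such that for every $\nu>0$,
$$
\sup_{u\in\UU_T}\Bigl|\beta_T(u,\bar\phi_T)-\bar\beta(u)
-\sum_{1\le j\le k/2-1}\frac{\bar\beta_j(u)}{(S_*T)^j}\Bigr|
=O\bigl(T^{-(k-1)/2+\nu}\bigr).
$$
In particular, under ${\cal A}_4$ the size is $\varepsilon+O(1/T)$ and the
power is $\bar\beta(u)+O(1/T)$, uniformly on $\UU_T$.
\end{theorem}

\prf We first exclude the large values of $u$.

\begin{lemma}
\label{L4}
There is an event $\Omega_T$ with $\Pb_0(\Omega_T^c)=O(h^\infty)$ on which
$$
\|Y\|\le R,\qquad J(V)\ge1/R,\qquad\sup_{R^2\le u\le K_T}l(u)\le-R .
$$
\end{lemma}

\prf The first two inequalities fail with probability $O(h^\infty)$, by Lemmas
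\ref{L1} and \ref{L3}. Suppose they hold. We have
$$
l(u)=2\ln{\cal E}(u)-d(u),\qquad
d(u)=h^{-2}\int_0^1\bigl(e^{f(uhY_s)/2}-1\bigr)^2\dd s,
$$
where ${\cal E}(u)$ is the likelihood ratio with $f/2$ in place of $f$. Thus
$\Ex_0{\cal E}(u)\le1$. For $u\ge R^2$, \eqref{glob} and $hR^3\le1$ give
$d(u)\ge cR^4J\ge cR^3$.

Take a grid of mesh $h^2$ in $[R^2,K_T]$. Outside an event of probability at
most $CK_Th^{-2}e^{-R}=O(h^\infty)$, we have $\ln{\cal E}\le R$ at all grid
points. Let $u'$ be a grid point with $|u-u'|\le h^2$. Then
$|f(uhY_s)-f(u'hY_s)|\le\rho$, where $\rho=Ch^3R$. Using \eqref{ll} and
$e^f\le2+2(e^{f/2}-1)^2$, we get
\begin{align*}
l(u)&\le l(u')+\rho X_T+2\rho\bigl(h^{-2}+d(u')\bigr)\\
&\le2R-(1-2\rho)\,cR^3+ChR\le-R.
\end{align*}
The lemma is proved.

\bigskip

The next lemma explains why the lattice leaves no trace. Let ${\cal R}$ be the
ring of polynomials in $v$ and $x_2^{\pm1/2}$. Call
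$$
F(\theta,v)=\sum_{j=0}^{k-2}\theta^jF_j(v)
$$
{\sl admissible} if $F_0$ is $\Lambda$ or $\Gamma$, and each $F_j$ belongs to
${\cal R}$ and has parity $j$. Put $\DD=\{|v|\le R^{k+1},\ x_2\ge1/R\}$, so
that $V\in\DD$ on $\Omega_T$. Fix a smooth function $\chi:\RR\to[0,1]$ equal
to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$.

\begin{lemma}
\label{L5}
Let $F$ be admissible and $\lambda>0$. There are continuous linear functionals
${\cal L}_j$ on ${\cal S}_+$, with
$$
{\cal L}_0(a)=\int_{F_0\le\lambda}a\dd v,\qquad
{\cal L}_j(a\circ\sigma)=(-1)^j{\cal L}_j(a),
$$
such that for $\lambda'=\lambda+O^*(h^{k-1})$, uniformly for $a$ in a bounded
subset of ${\cal S}_+$,
$$
\int_\DD a\,\1\{F(h,v)\le\lambda'\}\dd\mu_h
=\sum_{j=0}^{k-2}h^j{\cal L}_j(a)+O^*(h^{k-1}).
$$
\end{lemma}

\prf The function $a_R=a\,\chi(|v|^2/R^2)\,(1-\chi(Rx_2))$ is supported in
$\DD$, and every Schwartz seminorm of $a-a_R$ is $O(h^\infty)$. So we may work
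with $a_R$.

Write $\partial_2=\partial/\partial x_2$. Then $\partial_2F_0$ equals
$-F_0/(2x_2)$ or $-F_0/x_2$. For $v\in\DD$ and $|\theta|\le h$, both $F-F_0$
and $\partial_2(F-F_0)$ are $O^*(h)$. Hence
$$
\partial_2F\le-cR^{-k-1}\qquad{\rm where}\quad|F_0-\lambda|\le\lambda/2 .
$$
For fixed values of the other coordinates, this region is an interval in
$x_2$. The set where $F$ lies between $\lambda$ and $\lambda'$ thus has
$x_2$-sections of length $O^*(h^{k-1})$, and we may take $\lambda'=\lambda$.

Let $\omega=\chi(4|F_0-\lambda|/\lambda)$, and let $\partial$ stand for
$\partial_\theta$ or $\partial_y$. For smooth $b(\theta,v)$ supported in
$\DD$,
\begin{equation}
\label{diff}
\partial\int_{F\le\lambda}b\dd x=\int_{F\le\lambda}{\cal D}b\dd x,\qquad
{\cal D}b=\partial b-\partial_2\Bigl(b\,\omega\,
\frac{\partial F}{\partial_2F}\Bigr).
\end{equation}
Indeed, the lower limit of integration in $x_2$ moves with speed
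$-\partial F/\partial_2F$, and $\omega=1$ there. The second term of
${\cal D}b$ integrates to the resulting boundary term.

Iterating \eqref{diff}, we see that
${\cal I}(\theta,y)=\int_{F\le\lambda}a_R\dd x$ is smooth, and that its
derivatives up to order $k$ are $O^*(1)$. It vanishes for $|y|>2R$. By Poisson
summation,
$$
h\sum_{y\in\LL}{\cal I}(h,y)=\int{\cal I}(h,y)\dd y+O^*(h^k).
$$
Taylor's formula in $\theta$ now gives the required expansion for $a_R$, with
\begin{equation}
\label{Lj}
{\cal L}_j(a)=\frac1{j!}\int_{F_0\le\lambda}
\bigl({\cal D}^ja\bigr)\big|_{\theta=0}\dd v,\qquad\partial=\partial_\theta .
\end{equation}
At $\theta=0$ the coefficients of ${\cal D}^j$ are bounded by powers of
$1+|v|+1/x_2$. So ${\cal L}_j$ is continuous on ${\cal S}_+$, and
${\cal L}_j(a_R)={\cal L}_j(a)+O(h^\infty)$. The parity relation follows from
$F(-\theta,\sigma v)=F(\theta,v)$. The lemma is proved.

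\bigskip

We now express the test through an admissible function. Work on $\Omega_T$ and
write $P(u)=P(u,h,V)$ and $P=\ln Z+hP_1$. For $|u|\le R^4$,
\begin{equation}
\label{conc}
P''(u)=-J+O^*(h)\le-\frac1{2R}.
\end{equation}
Also $-R^3\le\Gamma\le R/2$ and $P'(\Gamma)=O^*(h)$. Hence $P'$ has a unique
zero $\tilde u$ in this range, and $\tilde u=\Gamma+O^*(h)\le R$. It satisfies
$\tilde u=\Gamma+hP_1'(\tilde u)/J$. This equation is invariant under
$(h,v)\mapsto(-h,\sigma v)$. Substituting it into itself repeatedly, we obtain
\begin{equation}
\label{ut}
\tilde u=\hat F(h,V)+O^*(h^{k-1}),
\end{equation}
where $\hat F$ is admissible and $\hat F_0=\Gamma$.

Since $P(0)=0$ and $P'(\tilde u)=0$, integration by parts gives
$P(\tilde u)=\tilde\Lambda^2$, where
$$
\tilde\Lambda=\tilde u\Bigl(-\int_0^1\tau P''(\tau\tilde u)\dd\tau\Bigr)^{1/2}.
$$
The expression in brackets is $J/2$ plus $h$ times a polynomial in
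$(\tilde u,h,V)$, and it has the same invariance. By \eqref{ut} and the
binomial series, $\tilde\Lambda=F(h,V)+O^*(h^{k-1})$, where $F$ is admissible
and $F_0=\Lambda$.

By Lemma \ref{L4}, the maximum of $l$ is attained in $[0,R^2)$. By \eqref{lP}
and \eqref{conc} it equals $(\tilde\Lambda^+)^2+O^*(h^{k-1})$. Put
$\lambda=b_\varepsilon$. On $\Omega_T$ we thus have
\begin{equation}
\label{sand}
\{F(h,V)\le\lambda_-\}\subset\{\bar\phi_T=0\}\subset\{F(h,V)\le\lambda_+\}
\end{equation}
for some nonrandom $\lambda_\pm=\lambda+O^*(h^{k-1})$.

Uniformity in $u$ comes from computing the probability of acceptance. On
$\{\bar\phi_T=0\}$ we have $l(u)\le b_\varepsilon^2$ for all $u\in\UU_T$. So,
uniformly on $\UU_T$,
\begin{equation}
\label{acc}
1-\beta_T(u,\bar\phi_T)=\Ex_0\bigl[e^{l(u)};\,\bar\phi_T=0,\ \Omega_T\bigr]
+O(h^\infty).
\end{equation}
The limit likelihood ratio has a similar bound. For $F_0=\Lambda$, and also
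for $F_0=\Gamma$ because $\Delta\le1/2$, the inequality $F_0\le\lambda+2$
implies
\begin{equation}
\label{Zb}
\Delta\le C\sqrt J,\qquad{\rm and\ hence}\qquad Z(u,v)\le Ce^{-u^2J/4}.
\end{equation}
Define
$$
a_i=\chi(F_0-\lambda)\,Z\sum_{j=0}^iQ_j\,p_{i-j},\qquad0\le i\le k-2 .
$$
The function $a_i$ has parity $i$. We have $u^Ne^{-u^2J/4}\le CJ^{-N/2}$, and
the $p_j$ absorb all powers of $|v|$ and $1/J$. Therefore, for each $N$, the
functions $(1+u)^Na_i$, $u\ge0$, form a bounded subset of ${\cal S}_+$.

Let $u\le R^2$. On the events in \eqref{sand} we have
$\chi(F_0(V)-\lambda)=1$. Insert \eqref{sand} and \eqref{exp} in \eqref{acc},
and apply \eqref{TV}. The integrands are bounded by virtue of \eqref{Zb}. Up
to $O^*(h^{k-1})$, the probability of acceptance lies between the two numbers
$$
\sum_{i=0}^{k-2}h^i\int_\DD a_i\,\1\{F(h,v)\le\lambda_\pm\}\dd\mu_h .
$$
By Lemma \ref{L5},
\begin{equation}
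\label{fin}
1-\beta_T(u,\bar\phi_T)=\sum_{i+j\le k-2}h^{i+j}{\cal L}_j(a_i)+O^*(h^{k-1}).
\end{equation}
This also holds for $R^2<u\le K_T$. There the left side is $O(h^\infty)$ by
\eqref{acc} and Lemma \ref{L4}, and each ${\cal L}_j(a_i)$ is $O(u^{-N})$ for
all $N$.

By parity, ${\cal L}_j(a_i)=(-1)^{i+j}{\cal L}_j(a_i)$, so the odd powers of
$h$ disappear. By Girsanov's theorem, ${\cal L}_0(a_0)=1-\bar\beta(u)$. Taking
$\eta$ small, we obtain Theorem \ref{T2} with
\begin{equation}
\label{coef}
\bar\beta_j(u)=-\sum_{i=0}^{2j}{\cal L}_{2j-i}(a_i).
\end{equation}

\bigskip

Let $\hat u_T$ be the smallest maximizer of $l$ on $\UU_T$. The Wald test and
its limit power are
$$
\hat\phi_T=\1\{\hat u_T\ge c_\varepsilon\},\qquad
\hat\beta(u)=\Pb\{\Gamma(V(U))>c_\varepsilon\}.
$$

\begin{theorem}
\label{T3}
Under the conditions of Theorem \ref{T2}, there are functions $\hat\beta_j$
with the same properties as the $\bar\beta_j$ such that for every $\nu>0$,
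$$
\sup_{u\in\UU_T}\Bigl|\beta_T(u,\hat\phi_T)-\hat\beta(u)
-\sum_{1\le j\le k/2-1}\frac{\hat\beta_j(u)}{(S_*T)^j}\Bigr|
=O\bigl(T^{-(k-1)/2+\nu}\bigr).
$$
\end{theorem}

\prf It is enough to verify \eqref{sand} and \eqref{acc} for $\hat\phi_T$,
with $F=\hat F$ and $\lambda=c_\varepsilon$.

On $\Omega_T$ we have $\hat u_T<R^2$. By \eqref{lP} and \eqref{conc}, on
$[0,R^2]$ the derivative $l'(u)$ has the sign of $\tilde u-u$, except within a
distance $O^*(h^{k-1})$ of $\tilde u$. Thus
$\hat u_T=\tilde u^++O^*(h^{k-1})$, and \eqref{ut} gives \eqref{sand}.

On $\{\hat\phi_T=0\}$, Lemma \ref{L2} gives
$l(u)\le l(\hat u_T)\le Cc_\varepsilon X_T/n$ for all $u\in\UU_T$. For each
$C$, the expectation $\Ex_0e^{CX_T/n}$ is bounded in $T$. So \eqref{acc}
follows from the Cauchy-Schwarz inequality. The derivation of \eqref{fin} and
\eqref{coef} now applies unchanged, and the theorem is proved.

\section{Comparison of the Tests}

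Under ${\cal A}_4$, the powers approach their limits at rate $T^{-1/2}$ for
the score function test and at rate $T^{-1}$ for the other two. We show that
these rates are exact.

\begin{theorem}
\label{T4}
Assume Conditions ${\cal A}_4$ and ${\cal B}$. For every $u\ge0$,
$$
0<\limsup_{T\to\infty}\sqrt T\,\bigl|\beta_T(u,\phi_T^*)-\beta^*(u)\bigr|
<\infty .
$$
The limits
$$
\lim_{T\to\infty}T\sup_{u\in\UU_T}\bigl|\beta_T(u,\bar\phi_T)-\bar\beta(u)\bigr|,
\qquad
\lim_{T\to\infty}T\sup_{u\in\UU_T}\bigl|\beta_T(u,\hat\phi_T)-\hat\beta(u)\bigr|
$$
exist and are finite. Given $\varepsilon$, $\dot\psi(0)$ and $\ddot\psi(0)$,
each of them is positive for all values of $\psi^{(3)}(0)$ except at most one.
\end{theorem}

\prf The difference $N_T-2z\sqrt n$ is bounded, and its modulus is at least
$1/2$ when $2z\sqrt n\in\frac12+\mathbb Z$. So the first assertion follows
from Theorem \ref{T1}.

By Theorems \ref{T2} and \ref{T3}, the two limits are $\sup|\bar\beta_1|/S_*$
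and $\sup|\hat\beta_1|/S_*$. We treat them together. Write
$F_0=\Delta/{\cal N}$, where ${\cal N}=\sqrt{2J}$ for the likelihood ratio
test and ${\cal N}=J$ for the Wald test. Let
$f(x)=x+\alpha x^2+\kappa x^3+O(x^4)$. Varying $\psi^{(3)}(0)$ amounts to
varying $\kappa$ with $\alpha$ fixed.

By \eqref{id}, up to order $h^2$ the polynomial $P$ contains $\kappa$ only in
the term $\kappa h^2D(u,v)$, where
$$
D(u,v)=u^3\Bigl(\frac32J-\frac14y^4-ux_4\Bigr).
$$
Hence $\kappa$ enters $Q_2$ as $\kappa D$ and enters $F_2$ as $\kappa\,\Xi$,
where
$$
\Xi=\frac{D(\Gamma,v)}{2\Lambda}\quad\text{(likelihood ratio)},\qquad
\Xi=\frac{\partial_uD(\Gamma,v)}J\quad\text{(Wald)}.
$$
By \eqref{Lj}, the coefficient of $h^2$ in \eqref{fin} is affine in $\kappa$,
with slope
\begin{equation}
\label{slope}
\Ex[D;\,F_0\le\lambda]
-\lim_{\rho\downarrow0}\rho^{-1}\,\Ex[\Xi;\,\lambda-\rho<F_0\le\lambda].
\end{equation}
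Here and below, functions of $v$ are evaluated at $V(U)$. It suffices to show
that \eqref{slope} is negative for large $u$. For such $u$ put
$$
M=\Ex[1+x_4;\,F_0\le\lambda]\ge\Pb\{|U_1|>1\}\ge e^{-2u}.
$$

{\sl The first term.} On $\{F_0\le\lambda\}$ we have $y^2\ge1-C\sqrt J$.
Choose $\delta_0<1/24$ so that $y^2\ge3/4$ there whenever $J\le\delta_0$. For
these $J$ we get $D\le-u^3(1/16+ux_4)$. For $J>\delta_0$, the inequality
$x_4\ge J^2$ gives $D\le-u^3(u-C)x_4$ and $x_4\ge\delta_0^2$. So for large $u$
the first term of \eqref{slope} is at most $-u^3M/16$.

\medskip
{\sl The second term.} Let $\rho<\lambda/2$. On the shell
$\{\lambda-\rho<F_0\le\lambda\}$ we have $|y|<1$, $J\le C$ and
$$
{\cal N}|\Xi|\le C(1+x_4)J^{-3/2}.
$$
The $x_2$-sections of the shell have length $O(\rho)$. On its part where
$J>\delta_0$, the density $Zp_0$ of $V(U)$ is at most
$e^{u/2-\delta_0u^2/2}p_0$. So this part contributes $O(e^{-cu^2})$.

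For the part where $J\le\delta_0$, condition on $U^\circ$ in \eqref{bridge}
and regard everything as a function of $y=U_1$. Since ${\cal N}$ is convex in
$y$, the function $\Delta-\lambda'{\cal N}$ is strictly concave for each
$\lambda'>0$. So $F_0$ takes each positive value at most twice. On the shell,
$$
{\cal N}\,\frac{{\rm d}F_0}{{\rm d}y}=-y-F_0\,\frac{{\rm d}{\cal N}}{{\rm d}y},
\qquad
\Bigl|\frac{{\rm d}{\cal N}}{{\rm d}y}\Bigr|\le C\|e\|_{L^2}\le Cu^{-1/2}.
$$
For large $u$ and $J\le\delta_0$, the first expression has the sign of $-y$
and modulus at least $1/2$. Changing the variable from $y$ to $F_0$, we bound
the conditional contribution by the supremum of
$C(1+x_4)J^{-3/2}\varphi_u(y)$ over this part of the shell.

From any point of this part, move $y$ away from zero by at most
$\min(1/u,\sqrt J/2)$. By concavity we stay in $\{F_0\le\lambda\}$. The
quantities $J$ and $1+x_4$ change by bounded factors, by the triangle
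inequality in $L^2$ and $L^4$, and so does $\varphi_u$. The supremum is
therefore controlled by the average over such an interval. After integration
over $U^\circ$, the contribution is at most
$$
C\,\Ex\bigl[(u+J^{-1/2})\,J^{-3/2}(1+x_4);\ F_0\le\lambda\bigr].
$$
The part of this expectation where $J\ge u^{-5/4}$ is at most $Cu^{23/8}M$.
On the remaining part pass to Wiener measure, using $Z\le C$ from \eqref{Zb}.
The Cameron-Martin formula
$\Ex\exp\{-\frac{a^2}2\int_0^1W_s^2\dd s\}=(\cosh a)^{-1/2}$ and Markov's
inequality give
$$
\Pb\Bigl\{\int_0^1W_s^2\dd s<x\Bigr\}\le\sqrt2\,e^{-1/(8x)}.
$$
By the Cauchy-Schwarz inequality, the remaining part is $O(e^{-cu^{5/4}})$.

Altogether, \eqref{slope} is at most
$$
M\Bigl(-\frac{u^3}{16}+Cu^{23/8}\Bigr)+Ce^{-cu^{5/4}}.
$$
Since $M\ge e^{-2u}$, this is negative for large $u$. The theorem is proved.

\section{Discussion}

\noindent{\bf Remark 1.} Under ${\cal A}_1$ and ${\cal B}$, the three power
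functions still converge to their limits uniformly on $\UU_T$. Indeed, define
$V$ with $k=2$. Lemmas \ref{L1}, \ref{L3}, \ref{L4} and the identity
\eqref{id} use at most one derivative of $\psi$. By \eqref{id}, on $\Omega_T$
and uniformly in $u\le R^2$,
$$
l(u)=\ln Z(u,V)+o(1)\,\bigl(u+uY_1^2+u^2J\bigr).
$$
Let $u_T\in\UU_T$. If $u_T\to u<\infty$, then under $\Pb_0$
$$
\bigl(\Delta_T,\ \max l,\ \hat u_T,\ l(u_T)\bigr)\Longrightarrow
\bigl(\Delta,\ (\Lambda^+)^2,\ \Gamma^+,\ \ln Z(u,\cdot)\bigr)(V(W)).
$$
Also $e^{l(u_T)}\le e^{CX_T/n}$ is bounded in $L^2$, so the powers converge to
the limit powers at $u$.

If $u_T\to\infty$, then $l(u_T)\to-\infty$ in $\Pb_0$-probability. As shown in
Section 3, $e^{l(u_T)}$ is bounded in $L^2$ on the acceptance regions of
$\bar\phi_T$ and $\hat\phi_T$. So their powers tend to 1. The same holds for
$\phi_T^*$ by Lemma \ref{L1}. The limit powers are continuous and tend to 1 at
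infinity, and the claim follows by passing to subsequences.

\bigskip\noindent
{\bf Remark 2.} The two rates have a geometric explanation. The boundary of
the critical region of the score function test is parallel to the hyperplanes
$y\in\LL$ which carry the law of $V$. Each hyperplane, of mass of order $h$,
is accepted or rejected as a whole. For the other two tests the boundary
crosses these hyperplanes, and the conditional probability of rejection is
approximated by a smooth function of $y$. Its Riemann sums are accurate to
every order.

\bigskip\noindent
{\bf Remark 3.} The coefficients are determined by \eqref{Lj} and
\eqref{coef}, but we have not put them in closed form. In particular, Theorem
\ref{T4} does not say whether an exceptional value of $\psi^{(3)}(0)$ really
occurs. As in \cite{DK}, the intensity $S_*$ is assumed known throughout.

\end{document}
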